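# How Often Must an h-Monotone Constraint Be Evaluated?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Malmström's class MAX Φ generalizes KNAPSACK by replacing the linear constraint with an *h-monotone* invariant $G$, and all its problems have an FPTAS. We ask how many evaluations of $G$ an approximation scheme needs if it uses $G$ as a black box. For $n$ objects and error $\varepsilon=n^{-\alpha}$ we prove the unconditional lower bound $\Omega(n^{\gamma(\alpha)})$, where $\gamma(\alpha)=\max\{\lceil\alpha\rceil,\ \alpha+\alpha/\lceil\alpha\rceil\}$. A randomized algorithm attains this bound, up to a power of the bit length of the numbers, if the multiplicities are unbounded or some optimal solution uses polylogarithmically many objects. For exact optimization in the whole class, the $n\cdot\mathrm{opt}$ evaluations of dynamic programming are optimal, up to the same factor, when the bound on the optimum is an integer power of $n$. In particular, the recent subquadratic approximation schemes for KNAPSACK have no black-box extension to MAX Φ.

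## 1 Introduction

Since the work of Papadimitriou and Yannakakis [22] it has been known that the form in which a problem is defined can guarantee an approximation algorithm. Malmström [18] found a form that guarantees a fully polynomial-time approximation scheme (FPTAS). His class MAX Φ consists of the problems

$$\mathrm{opt}(\mathfrak D)=\max_f\{L(\mathfrak D,f): G(\mathfrak D,f)\le B(\mathfrak D)\ \wedge\ (\mathfrak D,f)\models\psi\}.$$

Here $f$ assigns multiplicities to $n$ objects, $L$ is linear, and $\psi$ bounds each multiplicity separately. The invariant $G$ is *h-monotone*: it is strictly increasing, and an inequality $G(f)\le G(g)$ survives when the same function is added to $f$ and $g$.

All the invariants exhibited in [18] are increasing functions of a real linear form. One may therefore suspect that MAX Φ is KNAPSACK in another notation, and that it inherits every algorithm for KNAPSACK. There is much to inherit. The scheme of Ibarra and Kim [13] was improved to time $\tilde O(n+\varepsilon^{-2})$ by Chen, Lian, Mao and Zhang [5] and by Mao [19]. For polynomially bounded integer data the exponent is now below 2, by the convolution algorithm of Alman and Vassilevska Williams [1] and the reduction in [6].

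Is h-monotonicity more expensive than linearity, and by how much? We measure the expense by the number of evaluations of $G$. If $G$ is an increasing function of a linear form, a theorem of Kane, Lovett and Moran [15] shows that polynomially many evaluations find even an exact optimum. Nearly linearly many suffice if $\psi$ is trivial. Cohen-Addad et al. [7] prove related bounds for linear optimization over arbitrary set systems.

For general h-monotone invariants the answer is different. For $\alpha>0$ let

$$\gamma(\alpha)=\max\Big\{\lceil\alpha\rceil,\ \alpha+\frac{\alpha}{\lceil\alpha\rceil}\Big\}.$$

**Theorem.** *Fix $\alpha>0$. Consider instances with $n$ objects, polynomially bounded profits and bound $B$, and trivial $\psi$. Up to polylogarithmic factors, $n^{\gamma(\alpha)}$ evaluations of $G$ are necessary and sufficient for a randomized black-box $n^{-\alpha}$-approximation. The lower bound also holds for 0-1 multiplicities.*

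The graph of $\gamma$ joins the points

$$(0,1),\ (\tfrac12,1),\ (1,2),\ (\tfrac43,2),\ (2,3),\ (\tfrac94,3),\ (3,4),\ \dots$$

by straight segments. Thus these instances need about $n/\varepsilon$ evaluations when $1/\varepsilon$ is an integer power of $n$, and polynomially fewer for every other exponent.

The upper bound extends to every $\psi$ as long as some optimal solution uses few objects. Without this assumption we obtain matching bounds in two cases: for exact optimization with $\mathrm{opt}\le n^j$, $j$ a positive integer, and for $n^{\omega(1)}\le1/\varepsilon\le2^{o(n)}$. We do not know whether $\gamma$ is the right exponent for all instances with bounded multiplicities. In Section 5 we transfer the lower bound, for $\alpha>1/2$, to the running time of arbitrary algorithms for one explicit problem in MAX Φ. This assumes that circuit satisfiability admits no exponential speedup.

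Earlier unconditional bounds concern linear weights and restricted operations, such as tests on subsets (Hausmann, Kannan and Korte [12]) or tropical circuits (Jukna and Seiwert [14]). Our algorithms may evaluate $G$ anywhere and compute freely with the values. The closest argument is Erickson's [11] for $k$-SUM with $k$-linear queries, which also uses many solutions that can be switched on unnoticed. Nonlinear orders compatible with disjoint unions go back to Kraft, Pratt and Seidenberg [16]. Edelman, Gvozdeva and Slinko [9] construct such orders by breaking the ties of a linear one. We break ties too, but in a way that is compatible with all additions of multisets and that each evaluation reveals in at most one place.

## 2 Preliminaries

### 2.1 Instances

We fix an input structure and drop it from the notation. The arguments of $f$ are called *objects*. They form a set $A$ of size $n$. For $f,g:A\to\mathbb N$ we write $f\sqsubseteq g$ for the pointwise order, $f\wedge g$ for the pointwise minimum, and $|f|=\sum_a f(a)$. The characteristic function of $X\subseteq A$ is $\chi_X$.

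**Definition 1** ([18]). A function $G:\mathbb N^A\to\mathbb N$ is *h-monotone* if for all $f,g,h$

(i) $f\sqsubseteq g$ and $f\ne g$ imply $G(f)<G(g)$,

(ii) $G(f)\le G(g)$ implies $G(f+h)\le G(g+h)$.

We call $G$ *essentially linear* if there is $c\in\mathbb R^A$ such that $G(f)\le G(g)$ is equivalent to $c\cdot f\le c\cdot g$. We shall use (ii) as an exchange rule:

$$g\sqsubseteq y\ \text{ and }\ G(f)\le G(g)\quad\Longrightarrow\quad G(y-g+f)\le G(y).\tag{1}$$

An *instance* consists of profits $p:A\to\mathbb N$, bounds $s:A\to\mathbb N\cup\{\infty\}$, a number $B$ and an h-monotone $G$. The bounds $s$ express the formula $\psi$. A function $f$ is *feasible* if $f\sqsubseteq s$ and $G(f)\le B$. We assume that $0$ is feasible, and $\mathrm{opt}$ is the maximum of $L(f)=\sum_a p(a)f(a)$ over all feasible $f$.

The instance is *unbounded* if $s\equiv\infty$, and *0-1* if $s\equiv1$. It is *$\sigma$-sparse* if some optimal solution is nonzero on at most $\sigma$ objects. Every instance is $n$-sparse, so we take $1\le\sigma\le n$.

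Let $\ell$ be the bit length of the largest of $n$, $B$ and the profits. The notations $\tilde O$ and $\tilde\Theta$ hide a fixed power of $\ell$. Constants and hidden exponents may depend on the fixed parameters $j,\alpha,\delta$.

### 2.2 Black-box algorithms

**Definition 2.** Let $0<\varepsilon<1$. A *black-box $\varepsilon$-approximation algorithm* receives $p,s,B$. It may adaptively ask for the value $G(f)$ at any $f\in\mathbb N^A$, feasible or not. With probability at least $2/3$ it must return a feasible $f$ with $L(f)\ge(1-\varepsilon)\mathrm{opt}$. We count its evaluations in the worst case.

A polynomial-time algorithm of this kind applies to every problem in MAX Φ. Indeed, feasible multiplicities are at most $B$ by (i), and $\min\{s(a),B\}$ can be computed from $\psi$ by binary search.

### 2.3 Two simple upper bounds

We start with the usual binary splitting and scaling.

**Lemma 3.** *Given a $\sigma$-sparse instance, put $k=\sigma\ell$. With $O(n\ell)$ evaluations one can compute a list of at most $n\ell$ functions, called pieces, and a rounded profit $p'(b)\in\mathbb N$, $p'(b)\le k/\varepsilon$, for each piece $b$, such that the following holds. Identify a set of pieces with its sum, and extend $p'$ additively to sets.*

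1. *Every set of pieces is $\sqsubseteq s$.*
2. *Some set $X^*$ of at most $k$ pieces is an optimal solution.*
3. *If $p'(X)\ge p'(X^*)$, then $L(X)\ge(1-\varepsilon)\mathrm{opt}$.*
4. *If $X$ is feasible, then $p'(X)\le\sigma k/\varepsilon$.*

*Proof.* Find by binary search the largest $u(a)$ such that $u(a)\chi_{\{a\}}$ is feasible. Let $q$ be maximal with $2^q-1\le u(a)$. The pieces of $a$ are the multiples of $\chi_{\{a\}}$ by $1,2,\dots,2^{q-1}$, and by $u(a)-2^q+1$ if this is positive. There are at most $\ell$ of them, and their subsets give exactly the multiplicities $0,\dots,u(a)$. This proves 1 and 2.

Let $V=\max_a u(a)p(a)$, so that $V\le\mathrm{opt}\le\sigma V$. If $V=0$, take $p'=0$. Otherwise put $\Delta=\varepsilon V/k$ and $p'(b)=\lfloor L(b)/\Delta\rfloor$. The bound on $p'(b)$ and point 4 are immediate. In point 3 we have $L(X)\ge\Delta p'(X^*)\ge\mathrm{opt}-k\Delta\ge(1-\varepsilon)\mathrm{opt}$. □

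The next proposition is Bellman's method [3], which is also the basis of the algorithm `ExSol` in [18].

**Proposition 4.** *Every instance can be solved exactly with $\tilde O(n(\mathrm{opt}+1))$ evaluations, and $\varepsilon$-approximated with $\tilde O(n^3/\varepsilon)$ evaluations.*

*Proof.* Apply Lemma 3 with $\sigma=n$. Start with the empty set and process the pieces in turn. Try adding the current piece to each stored set, and keep for each profit one feasible set with least $G$. By (1) and induction, for every feasible set $X$ of processed pieces a set with the same profit and no larger $G$ is stored. At most $\mathrm{opt}+1$ sets are stored at a time. For the second claim use $p'$ in place of the profit, and apply points 3 and 4. □

**Proposition 5.** *If $G$ is essentially linear, a $\sigma$-sparse instance can be solved exactly, given $\sigma$, with $\tilde O(\sigma n)$ evaluations. No bound on the running time is claimed.*

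*Proof.* We use the following result of [15]. Let $H\subseteq\mathbb Z^m$ consist of vectors of $\ell_1$-norm at most $w$. For an unknown $x\in\mathbb R^m$, the signs of all $h\cdot x$, $h\in H$, can be determined by $m\log|H|\cdot(\log mw)^{O(1)}$ queries. Each query asks for the sign of $h\cdot x$ or $(h-h')\cdot x$ with $h,h'\in H$.

Let $x$ list the numbers $c\cdot b$ for the pieces $b$. Let $H$ consist of the differences of characteristic vectors of two sets of at most $k$ pieces. A query is answered by comparing $G$ on its positive and negative parts. So $\tilde O(\sigma n)$ evaluations sort all these sets by $G$, and binary search finds the feasible ones. □

## 3 Lower bounds

We prove two theorems. Each holds for algorithms restricted to unbounded instances, and also for algorithms restricted to 0-1 instances. All hard instances have $\mathrm{opt}<1/\varepsilon$, and their profits and bound $B$ are at most $2/\varepsilon$.

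**Theorem 6.** *For every integer $j\ge0$ there is $c>0$ such that, for all $n$ and $\varepsilon$, a black-box $\varepsilon$-approximation algorithm needs at least*

$$c\cdot\min\{n,\varepsilon^{-1/j}\}^{j+1}-1$$

*evaluations, even on $(2j+1)$-sparse instances. For $j=0$ the minimum is read as $n$.*

**Theorem 7.** *For every $0<\delta<1$ there is $c>0$ such that, whenever $1/\varepsilon\le2^{cn}$, a black-box $\varepsilon$-approximation algorithm needs at least $c\,\varepsilon^{-(1-\delta)}-1$ evaluations. In particular, exact optimization needs $2^{\Omega(n)}$ evaluations, already for $\ell=O(n)$.*

We first describe a way to break ties in $L$ that preserves h-monotonicity. Then we construct profits for which many ties can be broken.

**Definition 8.** Let all profits be positive, let $t\ge1$, and let $S=\{f\in\mathbb N^A:L(f)=t\}$. Suppose that $|f|=2j+1$ for all $f\in S$. A point $y\in S$ is *isolated* if $|y\wedge z|\le j$ for all $z\in S\setminus\{y\}$.

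Given a set $T$ of isolated points, call $f$ *marked* if $|f|\ge j+1$ and $f\sqsubseteq y$ for some $y\in T$. Put

$$G_T(f)=\begin{cases}2L(f)-1&\text{if $f$ is marked,}\\ 2L(f)&\text{otherwise.}\end{cases}$$

**Lemma 9.** *$G_T$ is h-monotone for every set $T$ of isolated points.*

*Proof.* If $L(f)<L(g)$, then $G_T(f)<G_T(g)$. Since profits are positive, this gives (i).

Suppose that (ii) fails, so that $G_T(f)\le G_T(g)$ and $G_T(f+h)>G_T(g+h)$. Then $L(f)=L(g)$ and $f\ne g$. Moreover, $g+h$ is marked and $f+h$ is not. Choose $y\in T$ with $g+h\sqsubseteq y$, and put

$$z=y-g+f\in S\setminus\{y\}.$$

We have $y-g\sqsubseteq y\wedge z$. As $y$ is isolated, $2j+1-|g|\le j$, that is, $|g|\ge j+1$. So $g$ is marked.

Now $G_T(f)\le G_T(g)$ forces $f$ to be marked too, say $f\sqsubseteq y'\in T$. Then $|y'\wedge z|\ge|f|\ge j+1$, and $z=y'$ because $y'$ is isolated. But $f+h\sqsubseteq z$, so $f+h$ is marked, a contradiction. □

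**Lemma 10.** *Let $Y$ be a nonempty set of isolated points with values in $\{0,1\}$, and let $\varepsilon<1/t$. Let $B=2t-1$, and let $s\equiv\infty$ or $s\equiv1$. A black-box $\varepsilon$-approximation algorithm for the instances with $G=G_{\{y\}}$, $y\in Y$, needs at least $\frac23|Y|-1$ evaluations.*

*Proof.* For $G_{\{y\}}$, the only feasible function with profit at least $t$ is $y$. Since $(1-\varepsilon)t>t-1$, the algorithm must return $y$.

Suppose that it makes at most $q$ evaluations. Fix its random bits and answer its first $q$ evaluations according to $2L$. A function $f$ with $|f|\ge j+1$ lies below at most one isolated point. Hence, for all but at most $q$ points $y\in Y$, these answers agree with $G_{\{y\}}$. The algorithm behaves identically for all such $y$, so it succeeds for at most one of them. Averaging over the random bits and over $y$ gives $2/3\le(q+1)/|Y|$. □

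Adding objects of profit $t+1$ changes neither $S$ nor its isolated points. We call this *padding*.

For Theorem 6 we let $S$ be a Reed–Solomon code over the integers, and pack its $j$ parity checks into one equation.

**Lemma 11.** *Fix $j\ge1$. For every $M\ge1$ there are $O(M)$ objects with positive profits at most $t=O(M^j)$ such that Definition 8 applies, $|S|\ge M^{j+1}$, and all points of $S$ are isolated and have values in $\{0,1\}$.*

*Proof.* Put

$$d=2j+1,\quad N=(j+1)(2j)^jM,\quad R=2^{j+1}N,\quad U=2dR^j,\quad Z=d\,2^dU.$$

The objects are the pairs $(i,x)$ with $0\le i\le2j$ and $0\le x<N$. For $0\le r<j$ let $\lambda_{r,i}=(-1)^{i-r}\binom{j+1}{i-r}$, which is zero unless $r\le i\le r+j+1$. Define

$$e(i,x)=x\sum_{r<j}\lambda_{r,i}R^r,\qquad p(i,x)=Z+2^iU+e(i,x),\qquad t=dZ+(2^d-1)U.$$

Since $|\lambda_{r,i}|\le2^j$, we have $|e(i,x)|\le R^j$. Hence $Z<p(i,x)<Z+2^dU\le t$.

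Let $L(f)=t$. Any $d+1$ objects have total profit above $(d+1)Z>t$. Any $d-1$ objects have total profit below $dZ$. So $f$ consists of exactly $d$ objects, counted with multiplicity.

Their terms $e$ have a sum of absolute value less than $U$, and this sum is divisible by $U$. It is therefore zero, and their terms $2^i$ add up to $2^d-1$. A sum of $d$ powers of two with a repetition has fewer than $d$ binary ones. Thus $f$ contains exactly one object $(i,x_i)$ for each $i$.

Put $D_r=\sum_i\lambda_{r,i}x_i$. We have $\sum_rD_rR^r=0$ and $|D_r|<R$. Reducing modulo $R$ repeatedly gives $D_r=0$ for all $r$. Up to sign, the $D_r$ are the differences of order $j+1$ of the sequence $x_0,\dots,x_{2j}$. So $x_i=q(i)$ for a polynomial $q$ of degree at most $j$. Conversely, every such polynomial with $q(0),\dots,q(2j)\in\{0,\dots,N-1\}$ gives a point $y_q\in S$.

Two distinct polynomials of degree at most $j$ agree in at most $j$ places, so all points of $S$ are isolated. By the choice of $N$, all $M^{j+1}$ polynomials with coefficients in $\{0,\dots,M-1\}$ occur. □

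*Example 12.* For $j=1$ the points of $S$ are the arithmetic progressions $x_0,x_1,x_2$ in $\{0,\dots,N-1\}$. By Lemma 9, an h-monotone constraint can admit any set of these progressions and exclude the others. It thereby stores $\Omega(N^2)$ independent bits, although there are only $3N$ objects and the optimum is $O(N)$.

*Proof (of Theorem 6).* For $j=0$ take $p\equiv1$ and $t=1$. The $n$ singletons are isolated, and Lemma 10 applies.

For $j\ge1$ let $M=\lfloor c'\min\{n,\varepsilon^{-1/j}\}\rfloor$. Choose $c'>0$ so small that Lemma 11 gives at most $n$ objects and $t<1/\varepsilon$ whenever $M\ge1$. Pad to $n$ objects and apply Lemma 10. If $M=0$, the claim is trivial for sufficiently small $c$. □

For Theorem 7 the parameter $j$ has to grow, and random profits give better constants.

*Proof (of Theorem 7).* Let $j,N\ge1$, $d=2j+1$ and $R=4(44N)^j$. Take $dN$ objects, and draw their profits independently and uniformly from $\{dR,\dots,dR+R-1\}$.

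Let $y$ be a set of $d$ objects. Then $d^2R\le L(y)<d(d+1)R$, and every $z$ with $L(z)=L(y)$ has $|z|=d$. If $y$ is not isolated for $t=L(y)$, there are $g\sqsubseteq y$ and $f\ne g$ with $|f|=|g|=j$ and $L(f)=L(g)$. There are at most $2^d$ choices for $g$, and at most

$$\binom{dN+j-1}{j}\le(11N)^j$$

choices for $f$. Each equation has probability at most $1/R$. So $y$ is isolated with probability at least $1/2$.

There are at least $N^d$ sets $y$ and at most $dR$ values $L(y)$. Hence, for some profits and some $t$, there are at least $N^d/(2dR)$ isolated sets with profit $t$. Using $d\le3^j$, we obtain a set $Y$ of isolated points with

$$|Y|\ge(N/3200)^j\qquad\text{and}\qquad t<(3200N)^j.$$

Fix $N$ so large that $K=3200N$ satisfies $N/3200\ge K^{1-\delta}$, and let $j=\lfloor\log_K(1/\varepsilon)\rfloor$. The case $j=0$ is trivial for small $c$. Otherwise $t<1/\varepsilon$ and $|Y|\ge(K\varepsilon)^{-(1-\delta)}$. If $c\le1/(3N)$, we have used $dN\le3jN\le n$ objects. Pad and apply Lemma 10. □

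## 4 The matching upper bound

**Theorem 13.** *Fix $j\ge1$. There is a randomized black-box algorithm that, given $\sigma$ and $\varepsilon$, $\varepsilon$-approximates every $\sigma$-sparse instance with*

$$\sigma^{O(1)}\cdot\tilde O\big(n^j+\varepsilon^{-1-1/j}\big)$$

*evaluations. Apart from evaluations and comparisons of their results, it runs in time polynomial in $n$, $\ell$ and $1/\varepsilon$.*

For linear constraints, the parts of a lexicographically first optimal solution are again lexicographically first optimal solutions (see [8]). That argument is not available here, because (ii) need not preserve strict inequalities. We use random isolation [20] instead. The first step is color coding [2], as used for SUBSET SUM in [4].

We count candidates by the inequality of Loomis and Whitney [17], as is done for database joins [21]. It says that a finite set $C\subseteq X_0\times\dots\times X_j$ satisfies

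$$|C|^j\le\prod_{i=0}^j|C_i|,\tag{2}$$

where $C_i$ is the projection of $C$ that omits coordinate $i$.

**Algorithm** `Join`:

Apply Lemma 3. Let $K$ be the least power of two with $K\ge k^2$. Put $\theta=1-1/(2K)$ and $\rho=\lceil2K\ln(4(n\ell+K))\rceil$.

1. Distribute the pieces independently and uniformly among $K$ groups. Add to each group a dummy piece, with function $0$ and rounded profit $0$.
2. Give each piece $b$, including the dummies, an independent *rank* $r(b)$ with $\Pr[r(b)=i]=(1-\theta)\theta^i$ for $i\ge0$. If some rank reaches $\rho$, return $0$.
3. Compute `Table` on the set of all groups. Return its feasible entry with the largest profit, or $0$ if there is none.

A *selection* on a set $I$ of groups chooses one piece from each group in $I$. Its *key* is the pair consisting of its total rounded profit and its total rank. The procedure `Table`$(I)$ is as follows.

(a) If $|I|\le j$, every selection on $I$ is a candidate.

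(b) Otherwise split $I$ into parts $I_0,\dots,I_j$ whose sizes differ by at most one, and compute `Table`$(I\setminus I_i)$ for each $i$. A selection on $I$ is a candidate if, for every $i$, its restriction to $I\setminus I_i$ belongs to `Table`$(I\setminus I_i)$.

(c) Evaluate $G$ on all candidates. For each key that occurs, keep one candidate with least $G$.

**Lemma 14.** *With probability at least $1/8$, `Join` returns a feasible solution with profit at least $(1-\varepsilon)\mathrm{opt}$.*

*Proof.* With probability at least $1-\binom k2/K\ge1/2$, the pieces of $X^*$ fall into different groups. Assume that they do. Then the family $\mathcal X$ of feasible selections on all groups with rounded profit $p'(X^*)$ is nonempty.

*Claim A: With probability at least $1/2$, exactly one member of $\mathcal X$ has maximal total rank.*

We adapt Ta-Shma's proof [23] of the isolation lemma. For each rank function $r$ fix a maximizer $x(r)\in\mathcal X$, and obtain $r^+$ by adding 1 to the ranks of its $K$ pieces. Then $x(r)$ gains $K$ and every other selection gains less. So $x(r)$ is the only maximizer for $r^+$. In particular, $r\mapsto r^+$ is injective. The probability of $r^+$ is $\theta^K\ge1/2$ times that of $r$, and the claim follows by summing over $r$.

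Some rank reaches $\rho$ with probability at most $(n\ell+K)\theta^\rho\le1/4$. Altogether, with probability at least $1/8$ the algorithm reaches step 3 and there is a unique maximizer $x^*$. Assume this from now on.

*Claim B: For every $I$, every other selection $x$ on $I$ with the same key as $x^*|_I$ has $G(x)>G(x^*|_I)$.*

Otherwise replace $x^*|_I$ by $x$ in $x^*$. The result is feasible by (1) and point 1 of Lemma 3. It is a second member of $\mathcal X$ with maximal total rank, which is impossible.

By induction on $|I|$, the selection $x^*|_I$ is a candidate in `Table`$(I)$, and Claim B shows that it is kept. So $x^*$ is in the final table. By point 3 of Lemma 3 its profit is at least $(1-\varepsilon)\mathrm{opt}$. □

*Proof (of Theorem 13).* Run `Join` nine times and return the best result. The failure probability is at most $(7/8)^9<1/3$.

The number of keys, and hence the size of every table, is at most

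$$W=(Kk/\varepsilon+1)K\rho=\sigma^{O(1)}\cdot\tilde O(1/\varepsilon).$$

In case (a) there are at most $(n\ell+1)^j$ candidates. In case (b) regard a selection as the tuple of its restrictions to $I_0,\dots,I_j$. Each of the $j+1$ projections of the candidate set lies in a table. By (2) there are at most $W^{1+1/j}$ candidates. They can be listed in polynomial time, since each is determined by its entries in `Table`$(I\setminus I_0)$ and `Table`$(I\setminus I_1)$.

In case (b) every part has at least $|I|/(2j+2)$ groups. So the recursion has depth $O(\log K)$ and branching $j+1$, and it makes $K^{O(1)}=(\sigma\ell)^{O(1)}$ calls. □

Unbounded instances are always sparse. The pigeonhole argument known for linear constraints [10, 8] needs only the exchange rule.

**Lemma 15.** *Every unbounded instance has an optimal solution that is nonzero on at most $\log_2(\mathrm{opt}+1)\le3\ell$ objects.*

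*Proof.* Take an optimal $f$ whose support $F$ is as small as possible. All objects of $F$ have positive profit. If $2^{|F|}>\mathrm{opt}+1$, two subsets of $F$ have equal profit. Removing their intersection gives disjoint nonempty sets $X,Y$ of equal profit, say with $G(\chi_X)\le G(\chi_Y)$. Replace $\chi_Y$ by $\chi_X$ in $f$, and do this $\min_{a\in Y}f(a)$ times. By (1) the result is optimal, and its support is smaller, a contradiction. Finally, $\mathrm{opt}\le nB\max_ap(a)<2^{3\ell}$. □

We can now collect the cases in which the bounds meet.

**Corollary 16.** *The number of evaluations needed by randomized black-box algorithms is*

1. *$\tilde\Theta(n^{\gamma(\alpha)})$ for $\varepsilon=n^{-\alpha}$ with fixed $\alpha>0$, on unbounded instances, and also on $\sigma$-sparse instances with $2\lceil\alpha\rceil+1\le\sigma\le(\log n)^{O(1)}$;*
2. *$\tilde\Theta(n^{j+1})$ for exact optimization on all instances with $\mathrm{opt}\le n^j$, for each fixed integer $j\ge1$;*
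3. *$(1/\varepsilon)^{1\pm o(1)}$ for $n^{\omega(1)}\le1/\varepsilon\le2^{o(n)}$, on all instances with $\ell\le n^{b}$, for each fixed $b\ge1$.*

*Proof.* For 1, put $j=\lceil\alpha\rceil$. Theorem 13 and Lemma 15 give $\tilde O(n^j+n^{\alpha+\alpha/j})$. Theorem 6 with parameter $j-1$ gives $\Omega(n^j)$, and with parameter $j$ it gives $\Omega(n^{\alpha+\alpha/j})$. Point 2 follows from Proposition 4 and Theorem 6 with $\varepsilon=n^{-j}$. Point 3 follows from Proposition 4 and Theorem 7. □

By Proposition 5, the instances in point 1 need only $\tilde O(n)$ evaluations if $G$ is essentially linear. The remaining factor $n^{\gamma(\alpha)-1}$ is therefore due entirely to the passage from linearity to h-monotonicity.

## 5 Running time

An algorithm for a particular problem may inspect the definition of $G$. We show that for one problem this is unlikely to help.

**Definition 17.** An input of CIRCUIT KNAPSACK consists of numbers $j\ge1$ and $M=2^m$, the objects of Lemma 11, any number of padding objects, and a Boolean circuit $C$ with $(j+1)m$ inputs. All these data are given by weight functions on the set of objects.

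Read an assignment to the inputs of $C$ as the list of coefficients, each in $\{0,\dots,M-1\}$, of a polynomial $q$ of degree at most $j$. Let $T=\{y_q:C\text{ accepts }q\}$. The task is to maximize $L(f)$ subject to $G_T(f)\le2t-1$.

This problem is in MAX Φ, with trivial $\psi$. The function $G_T$ is invariant under isomorphisms, and it is h-monotone by Lemma 9. It is also computable in polynomial time. A marked $f$ must contain $j+1$ objects $(i,x)$ with distinct $i$. We interpolate $q$ through them, check that its coefficients are admissible and that $f\sqsubseteq y_q$, and run $C$ once.

**Theorem 18.** *Let $\alpha>1/2$ and $\delta>0$. Suppose that some algorithm $n^{-\alpha}$-approximates CIRCUIT KNAPSACK in time $n^{\gamma(\alpha)-\delta}|C|^{O(1)}$. Then, for some $\delta'>0$, satisfiability of circuits with $v$ inputs can be decided in time $2^{(1-\delta')v}|C|^{O(1)}$, with randomization if the first algorithm uses it.*

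*Proof.* We have $\gamma=\gamma(\alpha)>1$. By the definition of $\gamma$, some integer $j\ge1$, equal to $\lceil\alpha\rceil$ or $\lceil\alpha\rceil-1$, satisfies $\gamma=(j+1)\beta$ with $\beta=\min\{1,\alpha/j\}$.

Given $C$, add at most $j$ unused inputs so that $v=(j+1)m$, and put $M=2^m$. Pad the instance to $n=\lceil cM^{1/\beta}\rceil$ objects. Since $1/\beta\ge1$ and $\alpha/\beta\ge j$, a sufficiently large constant $c$ leaves room for the objects of Lemma 11 and ensures $n^\alpha>t$. An $n^{-\alpha}$-approximate solution then has profit $t$ if and only if $C$ is satisfiable.

Finally, $n=O(2^{v/\gamma})$. Writing down the instance takes time $2^{v/\gamma}|C|^{O(1)}$, and approximating it takes time $2^{(1-\delta/\gamma)v}|C|^{O(1)}$. □

At $\alpha=1$ we have $\gamma=2$. So a scheme of the kind now known for KNAPSACK, with running time $(n+\varepsilon^{-2+\delta})|C|^{O(1)}$ on this member of MAX Φ, would give an exponential speedup for circuit satisfiability.
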